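\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{A Memory Dichotomy for Testing Sparse Block Models\\ in Constantly Many Oblivious Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to decide whether a network of $n$ nodes has communities when the columns of its adjacency matrix are streamed. Such a stream shows every edge twice, so the known lower bounds for edge streams do not apply. We consider block models with fixed parameters, bounded mean degree and independent labels. We allow any algorithm that reads $O(n^2)$ entries of the matrix, with arbitrary repetitions, in an order that does not depend on the graph. For any two such models we prove a dichotomy. If their unlabelled local limits differ, $O(\log n)$ bits suffice to tell them apart with any fixed confidence. Otherwise, however strong the signal, every algorithm with $o(n)$ bits has an error probability bounded away from zero. The lower bound is tight up to a factor $\log n$ whenever a vanishing error is possible at all. It implies that any nontrivial approximation of Max-Cut or of modularity in a constant number of passes over adjacency lists needs $\Omega(n)$ bits, even in random order. To obtain these results, we first prove a communication lower bound for players with partial and overlapping views of the matrix. We bound Fourier coefficients under the model without communities, and reach the model with communities by analytic continuation in the signal strength.
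\end{abstract}

\section{Introduction}

Before extracting communities from a network, one may ask whether it has any. The usual benchmark for this question is the Stochastic Block Model (SBM) \cite{holland}. Take two clusters of equal expected size, with edge probability $a/n$ inside the clusters and $b/n$ across them. This graph can be distinguished with vanishing error from an Erd\H{o}s--R\'enyi graph of the same density if $(a-b)^2>2(a+b)$, and it cannot if $(a-b)^2<2(a+b)$ \cite{decelle,mns}. The positive statement assumes access to the whole graph.

Yun, Lelarge and Proutiere \cite{ylp} asked what becomes of the limits of community detection when the columns of the adjacency matrix arrive one at a time and memory is scarce. For growing degrees, they gave online clustering algorithms with sublinear memory, and they left the optimal memory requirement open. We study this question for testing, and for bounded mean degree, which is where the above phase transition takes place. A test returns one bit, so the size of its output gives no lower bound.

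The main obstacle is the symmetry of the matrix. An edge appears in the columns of both its endpoints, at unrelated times. If the stream is cut into segments and each segment is given to a player, then any two players share part of their input. The inputs that produce a given transcript no longer form a product set, which is the familiar difficulty of number-on-forehead communication. The classical remedy is to form two teams and to reveal all entries seen by both \cite{alonmaass}. In a block model with a strong signal, these entries alone give away the communities.

We overcome this obstacle for every {\it oblivious} algorithm that reads $O(n^2)$ entries. Such an algorithm may read any entry many times, provided that its reading schedule does not depend on the graph. We show that two sparse block models can be told apart in sublinear memory, with arbitrarily small error, if and only if the neighborhood of a typical node has different limit laws in the two models. In particular, for the two-cluster model above, no value of $(a,b)$ admits a test with vanishing error and $o(n)$ bits. We also show that such a test is asymptotically no more accurate than one that knows only the number of triangles. Storing the graph takes $O(n\log n)$ bits, so above the phase transition the memory requirement is determined up to a logarithmic factor.

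As in \cite{ylp}, the streaming results rest on a problem with {\it partial information}. It was shown there that a sufficiently small fraction of the columns does not reveal the clusters. We use a second moment form of this principle that remains valid when the signal strength is a complex number. It implies that the acceptance probability of a protocol, as a function of the signal strength, stays under control in a fixed complex neighborhood of the real segment. It is then enough to understand this function near zero signal. There, the entries seen by both teams can be revealed at no cost.

The closest earlier results concern Max-Cut in edge streams. Kapralov, Khanna and Sudan \cite{kks} proved a $\tilde\Omega(\sqrt n)$ bound for one pass in random order, and Kapralov and Krachun \cite{kk} an $\Omega(n)$ bound for one pass in adversarial order. After work on finding short cycles \cite{ckpssy}, Fei, Minzer and Wang \cite{fmw1,fmw2} proved the bound $n2^{-O(P)}$ for $P$ passes in a common order, and extended it to general constraint satisfaction problems. In all these proofs, each edge belongs to one player. The same holds in the vertex-arrival bounds of \cite{ghps}. Repeated random reads are treated in \cite{ghp}, for dense graphs, with a gain over the plain query bound only for memory below $\sqrt n$. For a growing SBM, Wu et al.\ \cite{wu} ruled out local algorithms, even with certain summary statistics, and raised the question of algorithms with general global memory. To our knowledge, no linear lower bound for testing a sparse SBM was known for column streams, or for passes made in different orders.

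Several of our tools are borrowed. The subgraph expansion of the likelihood ratio is standard in the low-degree method \cite{hs}. We use the density-restoring partitions of \cite{gpw}, which were brought to Max-Cut in \cite{fmw1}, and $\ell_1$ Fourier bounds in the spirit of \cite{kk,fmw2}. The passage from separate to joint analyticity is Bernstein's \cite{bernstein}, and extrapolation from Taylor coefficients at the origin is familiar from \cite{barvinok}. The link between branching process limits and color refinement is known for graphons \cite{hhl}; we include the short proof of the case we need.

\section{Models and Problem Formulation}

Let $V=\{1,\dots,n\}$, and let $\cE$ be the set of unordered pairs of distinct nodes, which we call {\it entries}. A block model $\cM=(\alpha,W)$ consists of a positive probability vector $\alpha$ on $K$ labels and a symmetric nonnegative $K\times K$ matrix $W$. Neither depends on $n$. The labels $\sigma_v$ are independent with law $\alpha$. Given the labels, the entries $A_{uv}$ of the adjacency matrix are independent Bernoulli variables with means $W_{\sigma_u\sigma_v}/n$. This is the scaling $f(n)=1$ of \cite{ylp}, with random instead of prescribed cluster sizes. The case $K=1$ is the Erd\H{o}s--R\'enyi graph.

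The {\it local limit} of $\cM$ is the following random rooted tree. The label of the root has law $\alpha$, a node of label $k$ has independently ${\rm Poi}(W_{kl}\alpha_l)$ children of each label $l$, and all labels are finally erased. Two models are {\it locally equivalent} if their local limits have the same law. For instance, if all labels have the same mean degree $\sum_lW_{kl}\alpha_l=\bar d$, then $\cM$ is locally equivalent to $G(n,\bar d/n)$.

{\bf Problem 1. Testing with partial information.} There are $T$ players, and player $t$ sees the entries of $A$ in a set $\Omega_t\subseteq\cE$, called its {\it view}. Views may overlap in any way. We say that they are {\it $\gamma$-thin} if they cover $\cE$ and
\[
\sum_{t=1}^T|\Omega_t|^2\le\gamma^2n^4 .
\]
Thus two random entries are rarely seen by the same player. In an {\it $(R,M)$-protocol}, $R\ge2$ messages of $M\ge1$ bits are broadcast by a prescribed sequence of players. Each message is a function of the sender's entries and of the earlier messages. The output $F\in\{0,1\}$ is a function of the messages. We wish to know what $F$ can say about the law of $A$.

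{\bf Problem 2. Testing in the streaming model and under memory constraints.} An {\it oblivious $P$-pass algorithm} reads $A$ on a sequence of sets $E_1,E_2,\ldots\subseteq\cE$, with $|E_i|\le n$ and $\sum_i|E_i|\le Pn^2$. This schedule may be random, but is independent of $A$. Between two steps the algorithm keeps $M\ge1$ bits. Its random bits, the schedule, the step number and the computation within a step are free. The model of \cite{ylp} is the case of one pass over the columns in random order. The definition also covers several passes, over columns or over edges, in unrelated orders chosen independently of $A$. For a test $\pi$ between two models, $\varepsilon^\pi(n)$ denotes the sum of its two error probabilities. A blind guess has $\varepsilon^\pi(n)=1$.

\section{Testing with Partial Information}

We treat Problem 1 for a class of pairs of laws that will cover all locally equivalent models. Fix $K$ and $d,B\ge1$, and put $p=d/n$. Under $\Q$, the $A_e$ are independent with means $p_e\le p$. Under $\PP$, the nodes first receive independent labels $\sigma_v\in\{1,\dots,K\}$, not necessarily identically distributed. The $A_e$ are then independent with means $p_e(1+\kappa_e)$. Here $\kappa_{uv}\in[-1,B]$ is a function of $(\sigma_u,\sigma_v)$ such that
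\[
\E_\sigma[\kappa_{uv}\mid\sigma_u]=\E_\sigma[\kappa_{uv}\mid\sigma_v]=0 .
\]
We call $(\PP,\Q)$ a {\it centered pair}. The symbol $\E$ without a subscript refers to $\Q$.

\subsection{Necessary Conditions for Reliable Testing}

For a triangle $\tau\subseteq\cE$, let $p_\tau=\prod_{e\in\tau}p_e$ and $w_\tau=\E_\sigma\prod_{e\in\tau}\kappa_e$. Centering gives $1+w_\tau=\E_\sigma\prod_{e\in\tau}(1+\kappa_e)\ge0$. Define
\[
\Lambda=\exp\Big(-\sum_\tau p_\tau w_\tau\Big)\prod_{\tau\text{ present in }A}(1+w_\tau).
\]
This is the likelihood ratio of the triangles of $A$ in the Poisson approximation. The next theorem says that a protocol with short messages can exploit no other difference between $\PP$ and $\Q$.

\begin{theorem}\label{th:comm}
Fix $K,d,B$ and $\epsilon>0$. There is $\gamma>0$ such that, for every $T$, there are $C_*$ and $n_0$ with the following property. Let $n\ge n_0$ and let $(\PP,\Q)$ be a centered pair. The output $F$ of any $(R,M)$-protocol with $T$ $\gamma$-thin views and $M\le nR^{-C_*R}$ satisfies
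\[
\PP[F=1]\ \ge\ \E\big[F\min\{1,\Lambda\}\big]-\epsilon .
\]
\end{theorem}

\subsection{Method}

We identify a set $H\subseteq\cE$ with the graph that it spans, and write $|H|$ for its number of edges. Let $\chi_e=A_e-p_e$, $\chi_H=\prod_{e\in H}\chi_e$ and $\hat F(H)=\E[F\chi_H]$. We have
\begin{equation}\label{eq:lr}
\frac{d\PP}{d\Q}=\E_\sigma\prod_{e\in\cE}\Big(1+\frac{\kappa_e\chi_e}{1-p_e}\Big)=\sum_Hw(H)\chi_H,\qquad w(H)=\E_\sigma\prod_{e\in H}\frac{\kappa_e}{1-p_e}.
\end{equation}
By centering, $w(H)=0$ unless $H$ is a {\it core}, that is, has no node of degree one. A core is {\it triangular} if it is a possibly empty union of node-disjoint triangles.

{\bf Small cores.} The first ingredient involves $\Q$ only.

\begin{theorem}\label{th:growth}
Fix $d,\beta\ge1$ and $\epsilon>0$. There is $\gamma>0$ such that, for every $T$, there is $C_*$ with the following property. If $F$ is the output of an $(R,M)$-protocol with $T$ $\gamma$-thin views, and $RM\le D\le nR^{-C_*R}$, then
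\[
\sum_H\beta^{|H|}\,|\hat F(H)|\le\epsilon,
\]
where the sum is over the non-triangular cores with at most $D$ edges.
\end{theorem}

Most of these cores are made of paths and cycles. Thinness lets us split the players into two teams so that such a path often alternates between entries private to one team and entries private to the other. In $R$ rounds the teams can follow only $O(R)$ alternations from one starting point. They must therefore guess a new starting point every $O(R)$ steps, and each guess costs a factor $O(\sqrt{D/n})$.

{\bf Large cores.} To handle the remaining cores, call an entry {\it crowded} if the views that contain it together hold more than $\gamma n^2$ entries. By thinness, the set $\Omega_0$ of crowded entries has size at most $\gamma n^2$. Consider the polynomial
\[
\psi(z)=\sum_Hz^{|H\setminus\Omega_0|}\,w(H)\hat F(H).
\]
For $z\in[0,1]$, it is the probability that $F=1$ when $\kappa_e$ is multiplied by $z$ outside $\Omega_0$. In particular $\psi(1)=\PP[F=1]$. Put $\gamma_0=1/(64d^2B^4)$.

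\begin{theorem}\label{th:analytic}
Let $\gamma\le\gamma_0/16$. For every $T$ there are an open ellipse $\cD$ with $[0,1]\subset\cD\subset\{|z|<2\}$, and a constant $C_T$ depending only on $T$ and $K$, with the following property. For large $n$, every centered pair and every $(R,M)$-protocol with $T$ $\gamma$-thin views satisfy $|\psi|\le C_T2^{RM}$ on $\cD$.
\end{theorem}

Near $z=0$, the cores with more than $D$ edges contribute $O(2^{-D})$ to $\psi$. The three circles theorem carries this smallness to $z=1$ once $D$ is a large multiple of $RM$. The proofs are given in the Appendix.

\section{Testing in the Streaming Model under Memory Constraints}

Cutting a schedule into many short segments produces thin views, whatever the pattern of repetitions. This leads to our main result.

\begin{theorem}\label{th:main}
Let $\cM$ and $\cM'$ be block models with $K$ and $K'$ labels.\\
(i) Assume that they are not locally equivalent. For every $\epsilon>0$, Algorithm~\ref{alg:local} achieves $\varepsilon^\pi(n)\le\epsilon$ for large $n$, with $O(\log n)$ bits and at most $K+K'$ passes over the columns.\\
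(ii) Assume that they are locally equivalent. There is $\epsilon_0>0$ such that, for every fixed $P$, there is $c>0$ for which every oblivious $P$-pass algorithm with $M\le cn$ has $\varepsilon^\pi(n)\ge\epsilon_0$ for large $n$.\\
(iii) In (ii), assume that the algorithm makes $P$ passes over the columns in a common order. Then $P$ may depend on $n$, and one may take $c=(2P)^{-CP}$, where $C$ depends only on the two models.
\end{theorem}

{\bf Required memory.} The graph has $O(n)$ edges with high probability and can be stored in $O(n\log n)$ bits. So (ii) is tight up to a factor $\log n$ whenever the two models can be distinguished with vanishing error.

{\bf Number of passes.} By (iii), $o(\log n/\log\log n)$ passes over the columns in a common order still require $n^{1-o(1)}$ bits. In general this range cannot be enlarged by more than the factor $\log\log n$, since bipartiteness can be tested with $O(\log n)$ passes and $O(\sqrt n\log n)$ bits \cite{fr}. Our dependence on $P$ is slightly weaker than the one known for edge streams \cite{fmw2}.

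{\bf Error probability.} When the question is whether there are communities at all, the error bound is explicit.

\begin{theorem}\label{th:er}
Let all labels of $\cM$ have the same mean degree $\bar d>0$, and let $\mu=\frac16{\rm tr}\big((W{\rm diag}\,\alpha)^3\big)$. For every fixed $P$ and $\epsilon>0$ there is $c>0$ such that, for large $n$, every oblivious $P$-pass test between $\cM$ and $G(n,\bar d/n)$ with $M\le cn$ has
\[
\varepsilon^\pi(n)\ \ge\ 1-d_{\rm TV}\big({\rm Poi}(\mu),{\rm Poi}(\bar d^{\,3}/6)\big)-\epsilon .
\]
\end{theorem}

The two Poisson laws are the limit laws of the number of triangles. As an example, give each node two independent uniform signs $s_v,s'_v$, and connect $u$ and $v$ with probability $\bar d(1+s_us_v/2-s'_us'_v/2)/n$. For large $\bar d$, this model is recognized with vanishing error from its maximum cut. Yet $\mu=\bar d^{\,3}/6$, so a test with $o(n)$ bits is asymptotically no better than a blind guess.

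\begin{remark}
We do not claim that triangles can be counted in sublinear memory. In a column stream, any two edges of a triangle are seen by a common player, so no split into two teams separates them. Lower bounds for counting triangles in adjacency-list streams meet the same three-party obstacle \cite{kmpv}.
\end{remark}

{\bf Worst-case graphs.} Since $\epsilon_0$ does not depend on $P$, repetition turns Theorem~\ref{th:main} into inapproximability results.

\begin{corollary}\label{cor}
Fix $P$ and $\epsilon\in(0,1/2)$. An oblivious $P$-pass algorithm needs $\Omega(n)$ bits to solve either of the following problems with probability $2/3$ on every $n$-node graph that satisfies the promise.\\
(a) Decide whether the graph is bipartite, or has no cut containing more than a fraction $1/2+\epsilon$ of its edges.\\
(b) Decide whether its modularity is at least $1-\epsilon$, or at most $\epsilon$.\\
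The probability is over the random bits and the schedule. In particular, the bound holds for adjacency lists presented in random order, with the same or a fresh order in each pass.
\end{corollary}

\section{Conclusion}

For block models of bounded mean degree and a constant number of oblivious passes, reliable testing takes either $O(\log n)$ or $\Omega(n)$ bits, and the local limit decides which. In particular, the detectability transition of the symmetric SBM cannot be observed in sublinear memory. Three questions remain open. The first is whether the triangle term in Theorem~\ref{th:er} can be removed, which is also what stands between our method and the growing degrees of \cite{ylp}. The second is whether $\Omega(n)$ can be raised to $\Omega(n\log n)$ for all oblivious schedules. The third is what happens when the schedule is allowed limited adaptivity.

\appendix
\section{Algorithms}

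The following test is used when the local limits differ. It is given a depth $h$ and a finite rooted tree $\mathsf t$. The two local limits, cut at depth $h$, are isomorphic to $\mathsf t$ with probabilities $q\ne q'$.

\begin{algorithm}[h!]\small
\caption{Local test}\label{alg:local}
\begin{algorithmic}
\STATE {\bfseries Input:} $h$, $\mathsf t$, $q$, $q'$, a number $k$ of roots
\STATE {\bfseries Initial:} for $v=1,\dots,k$, let $G_v$ consist of the single root $v$
\FOR{pass $i=1$ {\bfseries to} $h$}
\STATE When the column of a node at distance $i-1$ from the root of $G_v$ arrives, add its edges to $G_v$
\STATE Discard $G_v$ if this would give it more nodes than $\mathsf t$
\ENDFOR
\STATE $\hat q\leftarrow|\{v:G_v\text{ was kept and is isomorphic to }\mathsf t\}|/k$
\STATE {\bfseries Output:} $\cM$ if $|\hat q-q|<|\hat q-q'|$, and $\cM'$ otherwise
\end{algorithmic}
\end{algorithm}

\section{Proofs}

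The letter $C$ denotes constants that depend only on $K,d,B$ and may change from line to line. When a centered pair is involved, we take $n$ large enough that $8B^2p\le1$. Then $|w(H)|\le(2B)^{|H|}$. We often use the trivial bound
\begin{equation}\label{eq:triv}
|\hat F(H)|\le\E|\chi_H|\le(2p)^{|H|}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:comm}}

{\bf Preliminaries.} We use Theorems~\ref{th:growth} and~\ref{th:analytic} and the next two lemmas. All four are proved in later subsections. Let $\sigma'$ be an independent copy of $\sigma$, and write $\kappa'_e$ for $\kappa_e$ evaluated at $\sigma'$.

\begin{lemma}\label{lem:second}
If $0\le c_e\le4$ and $\sum_ec_e^2\le\gamma_0n^2$, then
\[
\sum_Hw(H)^2\,\E[\chi_H^2]\prod_{e\in H}c_e=\E_{\sigma,\sigma'}\prod_e\Big(1+\frac{c_ep_e\kappa_e\kappa'_e}{1-p_e}\Big)\le2K^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:tri}
Let $L^\triangle$ be the sum of $w(H)\chi_H$ over the triangular cores. As $n\to\infty$, uniformly over centered pairs, $\E|\min\{1,L^\triangle\}-\min\{1,\Lambda\}|\to0$.
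\end{lemma}

Assume $\epsilon\le1$. Choose $\gamma\le\gamma_0/32$ small enough for Theorem~\ref{th:growth} with $\beta=4B$. Let $D=C_1RM$, where $C_1\ge1$ will depend only on $K,d,B,\epsilon,T$. Once $C_1$ is fixed, a large enough $C_*$ makes $D$ admissible in Theorem~\ref{th:growth}. Write $\psi=\psi_\le+\psi_>$, according to whether $|H|\le D$ or $|H|>D$.

\medskip\noindent
{\bf Step 1. Small cores.} For $|z|\le2$, the non-triangular terms of $\psi_\le(z)$ have total modulus at most $\epsilon$, by Theorem~\ref{th:growth}. By \eqref{eq:triv}, the terms of $\psi(z)$ made of $j$ disjoint triangles have total modulus at most $n^{3j}(2p\beta)^{3j}/j!\le C^j/j!$. Hence $|\psi_\le|\le C$ on $\{|z|\le2\}$. Moreover, if $C_1$ is large,
\[
\big|\psi_\le(1)-\E[FL^\triangle]\big|\le2\epsilon .
\]

\noindent
{\bf Step 2. Large cores.} Let $\eta=(\gamma_0/32)^{1/4}$. Apply Lemma~\ref{lem:second} with $c_e=4$ on $\Omega_0$ and $c_e=4\eta^2$ elsewhere. The $\chi_H$ are orthogonal and $\E F^2\le1$, so for $|z|\le\eta$,
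\[
|\psi_>(z)|^2\le\sum_{|H|>D}\eta^{2|H\setminus\Omega_0|}w(H)^2\,\E[\chi_H^2]\le2K^2\,4^{-D}.
\]
On $\cD$, Theorem~\ref{th:analytic} and Step 1 give $|\psi_>|\le(C_T+C)2^{RM}$. Map $\cD$ conformally onto the unit disc, with $0$ sent to $0$, and apply Hadamard's three circles theorem. We obtain $\vartheta\in(0,1)$, depending only on $\cD$ and $\eta$, such that
\[
|\psi_>(1)|\le\big(2K\,2^{-D}\big)^{\vartheta}\big((C_T+C)2^{RM}\big)^{1-\vartheta}.
\]
This is at most $\epsilon$ if $C_1$ is large.

\medskip\noindent
{\bf Step 3. Conclusion.} We have $\PP[F=1]=\psi(1)\ge\E[F\min\{1,L^\triangle\}]-3\epsilon$. Lemma~\ref{lem:tri} now gives the theorem with $4\epsilon$ in place of $\epsilon$.

\subsection{Proof of Lemma~\ref{lem:second}}

The identity follows by expanding the product, since $\E\chi_e^2=p_e(1-p_e)$. Let $\bar\sigma_v=(\sigma_v,\sigma'_v)$, and write the factors of the product as $1+h_{uv}(\bar\sigma_u,\bar\sigma_v)$. Each $h_e$ is centered in each argument, and $|h_e|\le b_e:=2pB^2c_e\le1$. So the product is at most $\exp(\sum_eh_e)$.

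If $I$ is a uniformly random subset of $V$, then $\sum_eh_e$ is the mean over $I$ of $2\sum_{u\in I,v\notin I}h_{uv}$. By Jensen's inequality it suffices to bound, for fixed $I$,
\[
\E_{\bar\sigma}\exp\Big(\sum_{v\notin I}Y_v(\bar\sigma_v)\Big),\qquad Y_v(y)=2\sum_{u\in I}h_{uv}(\bar\sigma_u,y).
\]
Hoeffding's lemma, applied to the labels outside $I$, bounds this by $\E_{\bar\sigma}\exp(\frac12\sum_{v\notin I}\max_yY_v(y)^2)$. Here $y$ runs over the at most $K^2$ possible values of $\bar\sigma_v$. Each $Y_v(y)$ is sub-Gaussian with variance proxy $s_v=4\sum_ub_{uv}^2$, and
\[
s:=\sum_{v\notin I}s_v\le32d^2B^4\gamma_0=\tfrac12 .
\]
We drop the nodes with $s_v=0$ and use Jensen's inequality with weights $s_v/s$. This gives the bound
\[
\sum_{v\notin I}\frac{s_v}{s}\sum_y\E_{\bar\sigma}\exp\Big(\frac{s\,Y_v(y)^2}{2s_v}\Big)\le\frac{K^2}{\sqrt{1-s}}\le2K^2 .
\]

\subsection{Proof of Lemma~\ref{lem:tri}}

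Let $g_\tau=w(\tau)\chi_\tau$ and $S=\sum_\tau|g_\tau|$. Let $S'$ be the sum of $|g_\tau g_{\tau'}|$ over distinct triangles with a common node. The union of two such triangles has more edges than nodes, so \eqref{eq:triv} gives $\E S=O(1)$ and $\E S'=O(1/n)$. Since $w$ is multiplicative over node-disjoint unions,
\[
\Big|L^\triangle-\prod_\tau(1+g_\tau)\Big|\le S'e^S ,
\]
which tends to $0$ in probability.

If $\tau$ is present in $A$, then $g_\tau=w_\tau$. Otherwise $g_\tau=O(1/n)$. The product over the absent triangles is therefore $\exp(Y+O(S/n))$, where $Y=\sum_{\tau\text{ absent}}g_\tau$. As $\E g_\tau=0$, we have $\E Y=-\sum_\tau p_\tau w_\tau$. Terms without a common edge are independent, so ${\rm Var}\,Y=O(\E S/n+\E S'+n^{-2})=O(1/n)$. The mean number of triangles is bounded, so $\Lambda$ is bounded in probability. Hence $L^\triangle-\Lambda\to0$ in probability.

Finally, orthogonality gives $\E(L^\triangle)^2\le\sum_jC^j/j!$, and $\Lambda\ge0$. The difference in the lemma is thus bounded in $L^2$, and so it tends to $0$ in $L^1$.

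\subsection{Proof of Theorem~\ref{th:analytic}}

Divide $\cE\setminus\Omega_0$ into $N=2^T$ classes, some of them empty, according to the set of players that see the entry. Give class $i$ a complex parameter $z_i$. Put $z_e=z_i$ for $e$ in class $i$, and $z_e=1$ on $\Omega_0$. For $X\subseteq\cE$, let
\[
\ell_\sigma(X)=\prod_{e\in X}\Big(1+\frac{z_e\kappa_e\chi_e}{1-p_e}\Big),\qquad \varphi(z_1,\dots,z_N)=\E\big[F\,\E_\sigma\ell_\sigma(\cE)\big].
\]
Then $\varphi$ is a polynomial and $\psi(z)=\varphi(z,\dots,z)$.

\medskip\noindent
{\bf Step 1. One complex parameter.} We show that $|\varphi|\le2K\,2^{RM}$ when $|z_i|\le2$ for one $i$ and the other parameters lie in $[0,1]$. If class $i$ is empty, then $\varphi$ is a probability. Otherwise, let $X$ be this class and $J$ the set of players that see it. Let $U$ consist of the other entries seen by some player of $J$, and let $Z=\cE\setminus(X\cup U)$. The entries of $X$ are not crowded, so $|X\cup U|\le\gamma n^2$.

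The function $F$ is a sum of at most $2^{RM}$ indicators of transcripts. Each of them factors as $f(A_X,A_U)\,g(A_U,A_Z)$, where $f\in\{0,1\}$ checks the messages of the players in $J$ and $g\in\{0,1\}$ those of the others. The parameters on $Z$ lie in $[0,1]$, so $\ell_\sigma(Z)$ is a probability density. Hence $\bar g_\sigma(A_U):=\E_{A_Z}[g\,\ell_\sigma(Z)]$ lies in $[0,1]$. The transcript contributes $\E[f\,\E_\sigma\bar g_\sigma\ell_\sigma(U)\ell_\sigma(X)]$ to $\varphi$. By Cauchy--Schwarz, the squared modulus of this contribution is at most
\[
\E_{\sigma,\sigma'}\Big[\E\big[\bar g_\sigma\bar g_{\sigma'}\ell_\sigma(U)\ell_{\sigma'}(U)\big]\prod_{e\in X}\Big(1+\frac{|z_i|^2p_e\kappa_e\kappa'_e}{1-p_e}\Big)\Big].
\]
Every factor is now nonnegative, so we may replace $\bar g_\sigma\bar g_{\sigma'}$ by $1$. What remains is the expression of Lemma~\ref{lem:second}, with $c_e=|z_e|^2$ on $X\cup U$ and $c_e=0$ on $Z$. Since $\sum_ec_e^2\le16\gamma n^2$, it is at most $2K^2$.

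\medskip\noindent
{\bf Step 2. All parameters.} For $\rho>1$, let $\cD_\rho$ be the open ellipse of the points $z$ with $2z-1=(u+u^{-1})/2$ and $1\le|u|<\rho$. Let $\mathsf T_j$ be the Chebyshev polynomials of $[0,1]$, so that $|\mathsf T_j|\le\rho^j$ on $\cD_\rho$. An analytic function bounded by $b$ on $\cD_\rho$ has a $j$-th Chebyshev coefficient of modulus at most $2b\rho^{-j}$ \cite[Theorem 8.1]{tref}. Note that $\cD_4\subset\{|z|<2\}$.

Expand $\varphi=\sum\varphi_{j_1\dots j_N}\prod_i\mathsf T_{j_i}(z_i)$. To bound a coefficient, apply the above estimate and Step 1 in the variable with the largest index. Extracting the coefficient in each other variable is an integration over $[0,1]$ against a signed measure of total mass at most $2$. Thus
\[
|\varphi_{j_1\dots j_N}|\le2^{N+1}K\,2^{RM}\,4^{-\max_ij_i}\le2^{N+1}K\,2^{RM}\prod_i4^{-j_i/N}.
\]
Take $\cD=\cD_\rho$ with $\rho=2^{1/N}$. Summing the expansion gives $|\psi|\le2^{N+1}K(1-2^{-1/N})^{-N}2^{RM}$ on $\cD$.

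\subsection{Proof of Theorem~\ref{th:growth}}

{\bf Preliminaries.} We may assume $D\le n/4$. The {\it excess} of a core is its number of edges minus its number of nodes. It is nonnegative. The number of cores with $m$ edges and excess $x$ is at most
\begin{equation}\label{eq:count}
\frac{n^{m-x}}{(m-x)!}\,\frac{(m^2/2)^m}{m!}\le(4n)^m\Big(\frac mn\Big)^x .
\end{equation}
For $m\le n/2$, there are thus at most $2(4n)^m$ cores with $m$ edges.

In a core of excess $x$, the degrees of the nodes of degree at least three add up to at most $6x$. Deleting these nodes leaves the cycle components of the core and at most $3x$ paths, some of which may be single nodes. We call these cycles and paths {\it threads}. A {\it switch} is a path on four nodes inside a thread such that no player sees both its first and its last edge.

Given a set $J$ of players, we say that an entry is {\it Alice's} if all players that see it are in $J$, {\it Bob's} if none of them is, and {\it public} otherwise. A switch is {\it split by $J$} if one of its end edges is Alice's and the other is Bob's. Put $R'=2R+3$. The main estimate is the following lemma, proved in the next subsection.

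\begin{lemma}\label{lem:teams}
Fix $\zeta,\rho>0$. There is $C_*$, depending only on $d,\zeta,\rho$, such that the following holds when $RM\le D\le nR^{-C_*R}$ and $1\le m\le D$. Given $J$, let $\cH$ be the set of cores with $m$ edges, excess at most $\zeta m/(12R')$, and at least $\zeta m$ node-disjoint switches split by $J$. Then $\sum_{H\in\cH}|\hat F(H)|\le\rho^m$.
\end{lemma}

Choose $m_0\ge48$ such that $\sum_{m\ge m_0}2(8d\beta)^m/\lceil m/6\rceil!\le\epsilon/4$. Put $\zeta=2^{-T}/(2m_0)$ and $\xi=\zeta/(12R')$, so that $\xi<1/m_0$. Let $H$ be a non-triangular core with $m\le D$ edges and excess $x$. We assign it to the first of the following cases that applies, and show that each case contributes at most $\epsilon/4$. The first three cases use only \eqref{eq:triv}.

\medskip\noindent
{\bf Case 1. $m\ge m_0$, and at least $m/6$ components of $H$ are triangles.} Removing $\lceil m/6\rceil$ of them leaves a core. So there are at most $2(4n)^m/\lceil m/6\rceil!$ such graphs, and the choice of $m_0$ gives the claim.

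\medskip\noindent
{\bf Case 2. $x>\xi m$.} By \eqref{eq:count}, the contribution is at most $\sum_{m\ge1}2(8d\beta)^mR^{-C_*R\xi m}$. Since $R\xi\ge\zeta/48$, this is at most $\epsilon/4$ for large $C_*$.

\medskip\noindent
{\bf Case 3. $H$ has fewer than $m/(2m_0)$ node-disjoint switches.} We first show that the threads contain $q\ge m/m_0$ disjoint paths on four nodes. If $m<m_0$, then $x=0$. So $H$ is a disjoint union of cycles, one of which has length at least four, and $q\ge1$. Suppose that $m\ge m_0$. A cycle with $\ell\ge4$ edges contains at least $\ell/7$ such paths, and a path with $\ell$ edges at least $(\ell-2)/7$. The triangle components hold fewer than $m/2$ edges. Hence $q\ge(m/2-12x)/7\ge m/28$.

Fix the isomorphism type of $H$, with $v\le m$ nodes, and fix these $q$ paths. By thinness, at most $4\gamma^2n^4$ quadruples of nodes have their first pair and their last pair in a common view. So at most $2^q(4\gamma^2)^{q/2}n^v$ injections into $V$ make half or more of the $q$ paths fail to be switches. There are at least $(n/2)^v$ injections in all. For $\gamma\le1/4$, the fraction of copies that fall into Case 3 is therefore at most $2^m(4\gamma)^{m/m_0}$. The contribution is at most $\sum_{m\ge1}2(16d\beta)^m(4\gamma)^{m/m_0}$. This is at most $\epsilon/4$ for a $\gamma$ that depends only on $d,\beta,\epsilon$.

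\medskip\noindent
{\bf Case 4. All other cores.} A switch is split by the set of players that see its first edge. So one of the $2^T$ sets $J$ splits at least $\zeta m$ disjoint switches of $H$. By Lemma~\ref{lem:teams}, the contribution is at most $2^T\sum_{m\ge1}(\beta\rho)^m$, and we take $\rho$ small.

\subsection{Proof of Lemma~\ref{lem:teams}}

{\bf Preliminaries.} We need an $\ell_1$ level inequality, which is proved in the next subsection.

\begin{lemma}\label{lem:level}
Let $1\le i\le s\le n$ be integers, and let $\cA$ be an event with $\Q(\cA)\ge e^{-2s}$. Then $\sum_{|S|=i}|\E[\chi_S\mid\cA]|\le(C_0\sqrt{sn})^i/i!$, where $C_0=9\sqrt d$.
\end{lemma}

We may assume that $D$ is an integer. Put $s=C_2D$, $\Delta=C_3R$ and $j=\lceil\zeta m/(8R')\rceil$. The integers $C_2,C_3\ge4$ will depend only on $d,\zeta,\rho$. For large $C_*$ we have $s\le n$. Note that $j\ge\zeta m/(32R)$.

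\medskip\noindent
{\bf Step 1. Refining the protocol.} Let $X$ and $Z$ be the sets of edges of $A$ among Alice's and Bob's entries. Given the public entries and the earlier messages, each message is a function of $X$ alone or of $Z$ alone. Let $\cU$ be a uniformly random subset of $\cE$, independent of $A$. Let $\cF_0$ be generated by $\cU$ and the public entries.

Without using $\cU$, we build $\cF_1\subseteq\dots\subseteq\cF_R$ with the following property. Given $\cF_r$, the first $r$ messages are known, and $X$ and $Z$ are independent. The law of $X$ is $\Q$ conditioned on a set $\cA$. All members of $\cA$ contain a set $\Phi$ of {\it fixed} entries, and
\begin{equation}\label{eq:spread}
\Q(S\subseteq X\mid\cA)\le(2p)^{|S|}\quad\text{for every set $S$ of Alice's entries disjoint from }\Phi .
\end{equation}
The same holds for $Z$. Initially nothing is fixed and there is no conditioning.

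Suppose that a player of $J$ speaks in round $r$; the other case is symmetric. Split $\cA$ according to the message. Then split each part greedily, as follows. While a remainder $\cA'$ of positive probability is left, choose an inclusion-maximal set $S$ of unfixed entries with $\Q(S\subseteq X\mid\cA')\ge(2p)^{|S|}$. The empty set is allowed. Remove the piece $\{X\in\cA':S\subseteq X\}$, on which the entries of $S$ become fixed. By maximality, each piece satisfies \eqref{eq:spread}. We obtain $\cF_r$ by revealing the piece that contains $X$.

Let $\Psi_X=\ln\big((2p)^{|\Phi|}/\Q(\cA)\big)$, define $\Psi_Z$ in the same way, and put $\Psi=\Psi_X+\Psi_Z$. Since $\Q(\cA)\le\Q(\Phi\subseteq X)\le p^{|\Phi|}$, we have
\begin{equation}\label{eq:pot}
|\Phi|\ln2\le\Psi_X,\qquad\Q(\cA\mid\Phi\subseteq X)\ge e^{-\Psi_X}.
\end{equation}
In one round, $\Psi$ grows by at most $\ln(\Q(\cA)/\Q(\cA'))$, where $\cA'$ is the remainder from which the piece was cut. For each of the $2^M$ messages the remainders are nested. Hence the increase exceeds $M\ln2+y$ with conditional probability at most $e^{-y}$. After round $R$ we therefore have
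\begin{equation}\label{eq:mgf}
\E e^{\Psi/2}\le(2\cdot2^{M/2})^R\le e^{2D}.
\end{equation}

We add two more rounds. The field $\cF_{R+1}$ reveals Alice's entries outside $\cU$, and $\cF_{R+2}$ then reveals Bob's entries outside $\cU$. The {\it time} $\theta(e)$ of an entry is $0$ if it is public, and $r$ if it is fixed in round $r\le R$. If it is never fixed, its time is $R+1$ when it is Alice's and $R+2$ when it is Bob's. An entry of Alice and an entry of Bob never have the same time. An edge $e$ of $A$ is {\it exposed} at time $\theta(e)$, unless $\theta(e)>R$ and $e\in\cU$.

\medskip\noindent
{\bf Step 2. Two properties of each round.} Define the $\cF_r$-measurable weights
\[
y_r(e)=1_{\{\theta(e)=r\}}\times\begin{cases}A_e+p&r=0,\\ 1&1\le r\le R,\\ (A_e+p)1_{\{e\notin\cU\}}&r>R.\end{cases}
\]
For $1\le r\le R$, let $\omega_r(S)=\prod_{e\in S}y_r(e)$. For $r>R$, let $\omega_r(S)=|\E[\chi_S\mid\cF_r]|$ if $S\subseteq\cU$ and all entries of $S$ have time $r$, and let $\omega_r(S)=0$ otherwise. By \eqref{eq:spread}, after expanding the product when $r>R$, we have for all $S\subseteq\cE$ and $r\ge1$
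\begin{equation}\label{eq:P1}
\E\Big[\prod_{e\in S}y_r(e)\,\Big|\,\cF_{r-1}\Big]\le(3p)^{|S|}.
\end{equation}
For $r=0$ the same bound holds without conditioning. For $r\ge1$, let $\cG_r\in\cF_r$ be the event that
\begin{equation}\label{eq:P2}
\sum_{|S|=i}\omega_r(S)\le\frac{(C_0\sqrt{sn})^i}{i!}\qquad\text{for all }i\le s,
\end{equation}
and let $\cG=\bigcap_r\cG_r$.

Suppose that $\Psi\le s$ after round $R$. By \eqref{eq:pot}, at most $2s$ entries are fixed, so $\cG_1,\dots,\cG_R$ hold. Given $\cF_{R+1}$, Alice's unfixed entries in $\cU$ follow $\Q$ conditioned on a slice of $\cA$. By \eqref{eq:pot} again, given $\cF_R$, this slice has measure less than $e^{-2s}$ with probability at most $e^{-2s}/e^{-s}$. Outside this event, Lemma~\ref{lem:level} gives $\cG_{R+1}$. The same applies to Bob. With \eqref{eq:mgf}, we conclude that
\begin{equation}\label{eq:bad}
\Q(\cG^c)\le e^{2D-s/2}+2e^{-s}\le3e^{2D-s/2}.
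\end{equation}

\noindent
{\bf Step 3. Valleys.} Consider a core whose edges carry times. A {\it valley of height $r\ge1$} is a path of nodes of degree two with these properties: its edges have time $0$ or $r$, at least one has time $r$, and every other edge of the core that touches it has time greater than $r$. We claim that each $H\in\cH$, with the times $\theta$, has at least $\zeta m/(4R')$ node-disjoint valleys.

A cycle component with a split switch contains a valley. Indeed, it carries two different positive times. Take an edge whose time $r$ is the smallest positive one, and extend it in both directions until edges of time greater than $r$ are met.

A path inside a thread with $R'$ disjoint split switches also contains a valley. List the positive times along it, and merge consecutive equal values. Each switch forces a change, so the list has at least $2R+4$ terms, all in $\{1,\dots,R+2\}$. A list that strictly increases and then strictly decreases has at most $2R+3$ terms. So there is an interior local minimum, and the part of the path strictly between the two neighboring edges of larger time is a valley.

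Now let a thread contain $k$ of the disjoint split switches. Cutting it into paths with $R'$ switches each gives $\lfloor k/R'\rfloor$ disjoint valleys. So a path thread yields at least $k/(2R')-1$ valleys. A cycle yields at least $k/(2R')$, using the whole cycle when $1\le k<R'$. There are at most $3x$ path threads, where $x$ is the excess. The total is at least $\zeta m/(2R')-3x\ge\zeta m/(4R')$.

\medskip\noindent
{\bf Step 4. Removing rare events.} Call a node of $H$ {\it heavy} if more than $\Delta$ exposed edges outside $H$ touch it. By Step 3, if $H$ has fewer than $j$ heavy nodes, then it has $j$ disjoint valleys without heavy nodes. In that case, choose such valleys by a fixed rule, and {\it mark} one edge of positive time in each. Let $I_H$ be the indicator that $H$ has fewer than $j$ heavy nodes and that $\cU\cap H$ is exactly the set of marked edges.

The heavy nodes and the marks are functions of $A$ and $\cU\setminus H$. The set $\cU\cap H$ is uniform and independent of these. Also, $F$ and $I_H$ are $\cF_{R+2}$-measurable. Therefore
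\begin{equation}\label{eq:split}
|\hat F(H)|\le\E\big[|\chi_H|1_{\{\ge j\text{ heavy nodes}\}}\big]+2^m\E\big[|\chi_H|1_{\cG^c}\big]+2^m\E\big[1_\cG I_H\,|\E[\chi_H\mid\cF_{R+2}]|\big].
\end{equation}

If $j$ given nodes are heavy, at least $j\Delta/2$ edges of $A$ outside $H$ touch them. The number of such edges is independent of $\chi_H$, and is a sum of independent Bernoulli variables with total mean at most $jd$. By a Chernoff bound and a union bound over the $j$ nodes, the first terms of \eqref{eq:split} add up over $\cH$ to at most $C^me^{2dj-j\Delta/2}$. This is at most $\rho^m/3$ for large $C_3$.

For the second terms, note that a union of two cores is a core, and that $|\chi_e|\le1$. So \eqref{eq:count} gives
\[
\E\Big(\sum_{H\in\cH}|\chi_H|\Big)^2\le\sum_{k\le2m}2(4n)^k\,3^k\,(2p)^k\le C^m .
\]
By Cauchy--Schwarz and \eqref{eq:bad}, the second terms add up to at most $C^me^{D-s/4}$. Since $m\le D$, this is at most $\rho^m/3$ for large $C_2$.

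\medskip\noindent
{\bf Step 5. The main term.} Fix an abstract core $G$ with $m$ edges and $v$ nodes. A {\it pattern} on $G$ consists of times $t(e)\in\{0,\dots,R+2\}$ and of $j$ disjoint valleys, each with one marked edge of positive time. The times and the marks determine the valleys, so there are at most $(2R+6)^m$ patterns. Fix a pattern. From now on, ``valley'' refers to its $j$ valleys, and $S_r$ is the set of marked edges of time $r$.

Let $G_r$ be obtained from $G$ by deleting the edges of time greater than $r$ and the nodes of the valleys of height greater than $r$. Other nodes are kept even if they become isolated. By the definition of a valley, those of height $r$ are connected components of $G_r$. We pass from $G_r$ to $G_{r-1}$ by deleting these components, and then the remaining edges of time $r$.

For an injection $\phi$ of the nodes of $G_r$ into $V$, put
\[
\Gamma_r(\phi)=\prod_{i=1}^r1_{\cG_i}\,\omega_i(\phi(S_i))\prod_{e\in G_r\text{ unmarked}}y_{t(e)}(\phi(e))
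\]
if the image of each valley node of $G_r$ is touched by at most $\Delta+2$ edges exposed by time $r$. Put $\Gamma_r(\phi)=0$ otherwise. Then $\Gamma_r(\phi)$ is $\cF_r$-measurable. Let $\Sigma_r=\sum_\phi\Gamma_r(\phi)$.

Let $r\ge1$. Suppose that there are $i$ valleys of height $r$, with $\ell$ edges and $\ell+i$ nodes in total, and that $G_r$ has $k$ further edges of time $r$. Fix the restriction $\phi'$ of $\phi$ to the nodes of $G_{r-1}$, and sum over the positions of these valleys. First choose the set $\phi(S_r)$, with weight $\omega_r$. Then match it to the marked edges, in at most $2^ii!$ ways. Finally, grow each valley from its marked edge, one edge at a time. By the degree restriction, the weights of the possible images of each new edge add up to at most $\Delta+2+d$. By \eqref{eq:P2}, the sum over positions is at most
\[
(2C_0\sqrt{sn})^i(\Delta+2+d)^{\ell-i}\le n^{\ell+i}\Big(\frac{C\Delta}n\Big)^\ell\Big(\frac sn\Big)^{i/2}.
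\]
This bound is deterministic. What remains of $\Gamma_r(\phi)$ is at most $\Gamma_{r-1}(\phi')$ times the product of $y_r$ over $k$ distinct entries determined by $\phi'$. By \eqref{eq:P1},
\[
\E\Sigma_r\le n^{\ell+i}\Big(\frac{C\Delta}n\Big)^{\ell+k}\Big(\frac sn\Big)^{i/2}\,\E\Sigma_{r-1}.
\]
Similarly, $\E\Sigma_0$ is at most a factor $n$ per node of $G_0$ times a factor $3p$ per edge. Every node, edge and valley of $G$ is counted exactly once in these bounds. Hence
\begin{equation}\label{eq:sigma}
\E\Sigma_{R+2}\le n^v\Big(\frac{C\Delta}n\Big)^m\Big(\frac sn\Big)^{j/2}.
\end{equation}

Now let $H\in\cH$ be isomorphic to $G$, and suppose that $I_H=1$. Its unmarked entries and its fixed entries are $\cF_{R+2}$-measurable, and each satisfies $|\chi_e|\le y_{\theta(e)}(e)$. Its other entries are marked and have time $R+1$ or $R+2$. Given $\cF_{R+2}$, these two groups are independent, and the first has the same law as given $\cF_{R+1}$. Each of the $|{\rm Aut}\,G|$ isomorphisms $\phi:G\to H$ therefore pulls the times and marks of $H$ back to a pattern for which
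\[
1_\cG\,|\E[\chi_H\mid\cF_{R+2}]|\le\Gamma_{R+2}(\phi).
\]
Moreover, $n^v/|{\rm Aut}\,G|$ is at most $2^m$ times the number of copies of $G$. We sum \eqref{eq:sigma} over patterns and isomorphism types, and use \eqref{eq:count}. The third terms of \eqref{eq:split} then add up to at most
\[
(CR\Delta)^m(s/n)^{j/2}\le(CC_3R^2)^m\big(C_2R^{-C_*R}\big)^{\zeta m/(64R)} .
\]
Since $R\ge2$, this is at most $\rho^m/3$ for large $C_*$, which completes the proof.

\subsection{Proof of Lemma~\ref{lem:level}}

Choose signs so that the sum to be bounded equals $\E[g\mid\cA]$, where $g=\sum_{|S|=i}\pm\chi_S$. Let $q=2s/i\ge2$. H\"older's inequality gives $\E[g\mid\cA]\le\Q(\cA)^{-1/q}\|g\|_q\le e^i\|g\|_q$.

Let $A'$ be an independent copy of $A$. By Jensen's inequality, $\|g\|_q\le\|\tilde g\|_q$, where $\tilde g=\sum_S\pm\prod_{e\in S}(A_e-A'_e)$. Condition on the set of entries where $A$ and $A'$ differ, and let $N$ be its size. Then $\tilde g$ is a polynomial of degree $i$ in $N$ independent uniform signs, with squared $L^2$ norm $\binom Ni$. By Bonami's inequality \cite[Chapter 9]{od}, the $L^q$ norm of such a polynomial is at most $(q-1)^{i/2}$ times its $L^2$ norm. Since $iq/2=s$,
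\[
\|\tilde g\|_q\le(q^i/i!)^{1/2}\,\|N\|_s^{i/2}.
\]
We have $\E N\le dn$ and $\E e^N\le e^{2dn}$. So $N$ exceeds $2dn+y$ with probability at most $e^{-y}$, and $\|N\|_s\le2dn+s\le3dn$. Using $i^i\ge i!$, we get $\E[g\mid\cA]\le(e\sqrt{6dsn})^i/i!$.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

{\bf Step 1. Local limits.} We color the $K+K'$ labels of the two models together. The coloring $c_0$ is constant. Given $c_h$, let $\lambda_h(k,c)=\sum_{l:c_h(l)=c}W_{kl}\alpha_l$, computed in the model to which $k$ belongs. Let $c_{h+1}(k)$ be the vector $\lambda_h(k,\cdot)$. By induction, $c_{h+1}$ refines $c_h$.

We claim that the law of the unlabelled tree of depth $h$ grown from label $k$ depends only on $c_h(k)$, and that the laws $\nu_{h,c}$ so obtained are linearly independent. This is clear for $h=0$. A tree of depth $h+1$ is described by the subtrees of the children of its root. They form a Poisson process with intensity $\sum_c\lambda_h(k,c)\nu_{h,c}$. By the induction hypothesis, distinct colors $c_{h+1}(k)$ give distinct intensities $\nu$. Choose a bounded $g\ge0$ for which the numbers $\int g\,d\nu$ are distinct. The Laplace functionals evaluated at $ug$, $u\ge0$, are the linearly independent functions $\exp(-u\int g\,d\nu)$. This proves the claim.

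Fix $h\le K+K'$ such that $c_h$ and $c_{h+1}$ induce the same partition. Then $\lambda(c,c'):=\lambda_h(k,c')$ depends only on $c=c_h(k)$. Let $\bar\alpha$ and $\bar\alpha'$ be the laws of the color $c_h$ of a random label in the two models. If $\bar\alpha\ne\bar\alpha'$, the local limits differ at depth $h$, by the claim. If $\bar\alpha=\bar\alpha'$, both come from the branching process with root law $\bar\alpha$ and means $\lambda$. So the models are locally equivalent exactly when $\bar\alpha=\bar\alpha'$.

\medskip\noindent
{\bf Step 2. Proof of (i).} By Step 1, a tree $\mathsf t$ as required by Algorithm~\ref{alg:local} exists for this $h$. For fixed $k$, the explorations of depth $h$ from $k$ given nodes converge in law to independent copies of the truncated local limit. Hoeffding's inequality gives $\limsup_n\varepsilon^\pi(n)\le2e^{-k(q-q')^2/2}$, and we take $k$ large. The algorithm stores a bounded number of node names.

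\medskip\noindent
{\bf Step 3. From algorithms to protocols.} Let $\gamma\in(0,1)$ be given. The error is an average over the random bits and the schedule, so we may fix both. Append one pass over the columns, during which the state is unchanged, so that every entry is read. Put $\delta=\gamma^2/(2P+2)$. For large $n$, cut the schedule into consecutive segments that read between $\delta n^2$ and $2\delta n^2$ entries, counted with repetition; the last segment may be shorter. Give each segment to a player, who runs the algorithm on it and broadcasts the resulting state. The last player broadcasts the answer. We have
\[
\sum_t|\Omega_t|^2\le2\delta n^2\cdot(P+1)n^2=\gamma^2n^4 .
\]
After adding idle players, $T=R=\lceil(P+1)/\delta\rceil+1$, which does not depend on $n$. So the hypothesis of Theorem~\ref{th:comm} holds when $M\le cn$, with $c=T^{-C_*T}$.

In the setting of (iii), divide the columns into $T=\lceil2/\gamma^2\rceil$ consecutive groups of at most $2n/T$ columns, and use the same players in every pass. The views are $\gamma$-thin, $T$ does not depend on $P$, and $R=PT$. Hence $R^{-C_*R}\ge(2P)^{-C'P}$ for a constant $C'$ depending only on $T$ and $C_*$.

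\medskip\noindent
{\bf Step 4. Proof of (ii) and (iii).} We have $\bar\alpha=\bar\alpha'$, so the colors $c(v)$ of the nodes have the same law in both models. Condition on them. Put $\bar W(c,c')=\lambda(c,c')/\bar\alpha(c')$. In either model and for every label $k$ of color $c$, this is the mean of $W_{k\sigma_v}$ given $c(v)=c'$. In particular $\bar W$ is symmetric. Let
\[
p_{uv}=\frac{\bar W(c(u),c(v))}n,\qquad\kappa_{uv}=\frac{W_{\sigma_u\sigma_v}}{\bar W(c(u),c(v))}-1,
\]
with $\kappa_{uv}=0$ when the denominator vanishes. The two conditional laws $\PP$ and $\PP'$ then form centered pairs with the same $\Q$. The constants $d$ and $B$ do not depend on the colors.

If $A$ has no triangle, then $\Lambda\ge e^{-B^3d^3/6}$ for both pairs. By Harris' inequality, this event has $\Q$-probability at least $(1-p^3)^{\binom n3}=e^{-d^3/6}+o(1)$. Let $\epsilon_0=\frac14e^{-(B^3+1)d^3/6}$. Take $\gamma$ from Theorem~\ref{th:comm} with $\epsilon=\epsilon_0$, and apply that theorem to $F$ and to $1-F$. For large $n$,
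\[
\PP[F=1]+\PP'[F=0]\ge e^{-B^3d^3/6}\,\Q(\text{no triangle})-2\epsilon_0\ge\epsilon_0 .
\]
We take $F$ to be the indicator of the answer $\cM'$, and average over the colors.

\subsection{Proof of Theorem~\ref{th:er}}

With $p_e=\bar d/n$ and $\kappa_{uv}=W_{\sigma_u\sigma_v}/\bar d-1$, the two laws form a centered pair. Let $F$ be the indicator of the answer $G(n,\bar d/n)$. Step 3 of Section~\ref{sec:main} and Theorem~\ref{th:comm} give
\[
\varepsilon^\pi(n)\ge\E\big[F\min\{1,\Lambda\}+1-F\big]-\epsilon/2\ge\E\min\{1,\Lambda\}-\epsilon/2 .
\]
Put $\mu_0=\bar d^{\,3}/6$. Then $1+w_\tau=\mu/\mu_0$, so $\Lambda=(\mu/\mu_0)^Ne^{\mu_0-\mu+o(1)}$, where $N$ is the number of triangles. Under $\Q$, $N$ converges in law to ${\rm Poi}(\mu_0)$. Hence $\E\min\{1,\Lambda\}$ tends to $1-d_{\rm TV}({\rm Poi}(\mu),{\rm Poi}(\mu_0))$.

\subsection{Proof of Corollary~\ref{cor}}

Let $\bar d$ be a large constant. By a Chernoff bound and a union bound, with high probability no cut of $G(n,\bar d/n)$ holds more than a fraction $1/2+\epsilon$ of the edges. With high probability its modularity is $O(\bar d^{-1/2})$ \cite{ms}, hence at most $\epsilon$.

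For (a), take two equally likely labels with $W_{12}=2\bar d$ and $W_{11}=W_{22}=0$. This graph is bipartite. For (b), take $K>1/\epsilon$ equally likely labels with $W_{kk}=K\bar d$ and $W_{kl}=0$ for $k\ne l$. The planted partition has modularity $1-1/K+o(1)$ with high probability. Both models are locally equivalent to $G(n,\bar d/n)$. Let $\epsilon_0$ be given by Theorem~\ref{th:main}~(ii).

Run the algorithm $k$ times in succession, with independent random bits and schedules, and take the majority answer. For a large constant $k$ and large $n$, this is an oblivious $kP$-pass test with $M+k$ bits and $\varepsilon^\pi(n)<\epsilon_0$. Theorem~\ref{th:main}~(ii) gives $M+k>cn$.

\end{document}
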